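# A Short Proof of Probabilistic Consistency for the Gaussian Process-Zonotopic Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator that runs on learned models must account for their errors as well as for noise. Li et al. showed that their Gaussian Process-Zonotopic Kalman Filter (GP-ZKF) encloses the true state over a finite horizon with high probability. The guarantee assumes Gaussian noises, causally chosen training inputs, smooth unknown functions of bounded kernel norm, and valid linearization constants. Its proof passes through five probabilistic lemmas, the first of which is a quoted concentration bound for kernel regression. In this work, we give a short, self-contained proof with the same constants. One Cauchy–Schwarz inequality bounds the error of a learned model deterministically in terms of a likelihood ratio. One stopped martingale then controls both models and both noises, for all amounts of training data at once. The remaining induction over time involves no probability.

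## I. Introduction

A robot that works near a person often has to act on states that it cannot see. If its dynamic and observation models come from data, its estimates are affected by learning errors (epistemic uncertainty) and by noise (aleatoric uncertainty). A safety argument then needs a guarantee that covers both, with a proof that can be checked in full.

For known models and bounded noises, zonotopic estimators enclose the state with certainty [2], [3]. For models learned by Gaussian Processes (GPs), Koller et al. [4] enclosed predicted trajectories with high probability. Li et al. [1] joined these two lines in GP-ZKF, and their main theorem [1, Thm. 1] states that this filter is probabilistically consistent. A recent guarantee based on scenario optimization [5] concerns a different estimator.

The deepest step in [1] is a GP confidence bound, which is quoted from [6] and is due to Abbasi-Yadkori [7]. It has been proved in two main ways. The *self-normalized* approach separates bias from noise and controls a martingale with values in a Hilbert space [7]–[9]. The *mixture* approach averages likelihood ratios over a prior [10]–[12], and is the closest to ours. Flynn and Reeb [11] evaluate the average, convert the result into an ellipsoid of functions, and optimize over that ellipsoid. Kirschner et al. [12] give a brief derivation from prior and posterior densities in finite dimension, and treat kernels in a remark.

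We prove the consistency theorem without first proving a high-probability bound for each model. Projecting the pair (unknown function, training noise) off the observed directions leaves a vector whose squared length is an explicit function of a likelihood ratio. The learning error is therefore small whenever that ratio is small. The four sources of uncertainty then fit into a single martingale, which has the same product form as the confidence level in the theorem.

The ingredients have precedents. The projection is the hypercircle argument of Golomb and Weinberger [13]; see [14] for its use with noisy kernel regression. The likelihood ratio, and the confidence radius that it yields, appear in [10]–[12]. The stopping argument is Ville's [15]. A more general principle, that martingales which move one at a time can be combined as if independent, appears in [16]. We prove everything that we use from these sources.

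Our contributions are the following:

- We prove [1, Thm. 1], for the same filter and constants, from two elementary lemmas. No concentration theorem, integral over a prior, or inverse of an infinite-dimensional operator is needed.
- We obtain the product form of the confidence level without assuming that the two models fail independently. Each training input may depend on all earlier noises.

Sec. II contains the two lemmas, and Secs. III and IV describe the system and the goal. Sec. V restates the filter and Sec. VI proves the theorem. Sec. VII compares the proofs and identifies three conditions that are implicit in [1] and explicit here.

## II. Background

This section collects the tools for the proof. We take for granted only the reproducing property of kernels, Taylor's theorem, Gaussian marginals, and the basic rules of conditional expectation.

*Nomenclature*: Vectors and matrices are bold, $\oplus$ is the Minkowski sum, and the norm of a vector is Euclidean. The indices $t$, $j$, and $s$ count time steps, coordinates, and scalar noises, respectively.

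### A. Intervals and Zonotopes

A box is a product of compact intervals. A zonotope with center $\mathbf c$ and generator matrix $\mathbf G$ is the set $\{\mathbf c+\mathbf G\boldsymbol\xi:\|\boldsymbol\xi\|_\infty\le1\}$. Boxes are zonotopes, and so are affine images and Minkowski sums of zonotopes.

For sets $Z,S$ and matrices $\mathbf H,\boldsymbol\Lambda$ of matching dimensions, the identity $\mathbf x=(\mathbf I-\boldsymbol\Lambda\mathbf H)\mathbf x+\boldsymbol\Lambda\mathbf H\mathbf x$ gives

$$\mathbf x\in Z,\ \ \mathbf H\mathbf x\in S\quad\Longrightarrow\quad \mathbf x\in(\mathbf I-\boldsymbol\Lambda\mathbf H)Z\oplus\boldsymbol\Lambda S. \tag{1}$$

For a zonotope $Z$ and a box $S$, this is the outer approximation of [3, Prop. 1].

### B. Gaussian Process and Confidence Intervals

Let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$. Let $\psi\in\mathcal H$ and $\lambda>0$. The data consist of inputs $z_1,\dots,z_m$ and labels $\ell_i=\psi(z_i)+e_i$. With $\mathbf C_m=[k(z_i,z_{i'})]_{i,i'\le m}+\lambda^2\mathbf I$ and $\mathbf k(z)=[k(z_i,z)]_{i\le m}$, the posterior mean and variance are

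$$\mu_m(z)=\mathbf k(z)^T\mathbf C_m^{-1}\boldsymbol\ell,\qquad \sigma_m^2(z)=k(z,z)-\mathbf k(z)^T\mathbf C_m^{-1}\mathbf k(z). \tag{2}$$

The information capacity $\gamma_m$ is the supremum of $\frac12\ln\det(\lambda^{-2}\mathbf C_m)$ over the possible training inputs. We take $k$ to be bounded, so $\gamma_m$ is finite.

Let $q_m$ be the density of $\mathcal N(\mathbf 0,\mathbf C_m)$ and $p$ the density of $\mathcal N(0,\lambda^2)$. Define the likelihood ratio

$$M_m=\frac{q_m(\ell_1,\dots,\ell_m)}{p(e_1)\cdots p(e_m)},\qquad M_0=1. \tag{3}$$

**Lemma 1.** *For all inputs $z_1,\dots,z_m$, all real numbers $e_1,\dots,e_m$, and all $z$,*

$$|\psi(z)-\mu_m(z)|^2\le\big(\|\psi\|_{\mathcal H}^2+2\gamma_m+2\ln M_m\big)\,\sigma_m^2(z).$$

*Proof.* Define $A:\mathcal H\times\mathbb R^m\to\mathbb R^m$ by $A(\phi,\boldsymbol\xi)=[\phi(z_i)+\lambda\xi_i]_{i\le m}$. Its adjoint is $A^*\boldsymbol\alpha=(\sum_i\alpha_ik(z_i,\cdot),\lambda\boldsymbol\alpha)$, so $AA^*=\mathbf C_m$. Hence $Q=I-A^*\mathbf C_m^{-1}A$ is an orthogonal projection.

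The vectors $\theta=(\psi,\mathbf e/\lambda)$ and $\rho=(k(z,\cdot),\mathbf 0)$ satisfy $A\theta=\boldsymbol\ell$ and $A\rho=\mathbf k(z)$. By (2) and (3),

$$\begin{aligned}
\langle Q\theta,Q\rho\rangle&=\psi(z)-\mu_m(z),\\
\|Q\rho\|^2&=\sigma_m^2(z),\\
\|Q\theta\|^2&=\|\psi\|_{\mathcal H}^2+\|\mathbf e\|^2/\lambda^2-\boldsymbol\ell^T\mathbf C_m^{-1}\boldsymbol\ell\\
&=\|\psi\|_{\mathcal H}^2+\ln\det(\lambda^{-2}\mathbf C_m)+2\ln M_m.
\end{aligned}$$

Apply the Cauchy–Schwarz inequality to $Q\theta$ and $Q\rho$. ∎

In particular, if $\|\psi\|_{\mathcal H}\le B^\psi$ and $\delta^\psi\in(0,1)$, then

$$\delta^\psi M_m<1\quad\Longrightarrow\quad|\psi(z)-\mu_m(z)|\le\beta^\psi_m\,\sigma_m(z)\ \text{ for all }z, \tag{4}$$

where $\beta_m^\psi=B^\psi+\sqrt{2(\gamma_m+\ln(1/\delta^\psi))}$ is the scaling used in [1].

As in [1], a function with $d$ outputs is treated as a scalar function whose input includes the coordinate $j$. Thus $n$ data points supply $m=nd$ labels.

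### C. Gaussian Noise Bound

For independent standard normal variables $\zeta,\zeta'$ and $r\ge0$, polar coordinates give

$$\Pr[\,|\zeta|>r\,]\le\Pr[\,\zeta^2+\zeta'^2>r^2\,]=\exp(-r^2/2). \tag{5}$$

### D. Martingale Bound

**Lemma 2.** *Let $(a_s)$ and $(b_s)$ be nonnegative martingales in a filtration $(\mathcal F_s)$, with constant initial values $a_0,b_0<1$. Suppose that at each step one of the two, specified in advance, does not move. Then*

$$\Pr[\,\forall s:\ a_s<1\text{ and }b_s<1\,]\ge(1-a_0)(1-b_0).$$

*Proof.* Let $\tau$ be the first $s$ with $\max(a_s,b_s)\ge1$, and set $\pi_s=(1-a_{s\wedge\tau})(1-b_{s\wedge\tau})$. If $b$ does not move at step $s$, then

$$\pi_s-\pi_{s-1}=\mathbf 1\{\tau\ge s\}\,(1-b_{s-1})\,(a_{s-1}-a_s).$$

The coefficient of $a_{s-1}-a_s$ is $\mathcal F_{s-1}$-measurable and lies in $[0,1]$, so this increment has mean zero. The other case is symmetric. Hence $\mathbb E\pi_s=\pi_0$.

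If $\tau>s$, then $\pi_s\le1$. If $\tau\le s$, then $\pi_s\le0$, because one factor is nonpositive at step $\tau$ while the other has not moved and is positive. Therefore $\pi_0\le\Pr[\tau>s]$. Let $s\to\infty$. ∎

## III. System Formulation

A run of the system over the steps $t=1,\dots,T$ obeys

$$\mathbf x_t=f(\mathbf x_{t-1},\mathbf u_{t-1})+g(\mathbf x_{t-1},\mathbf u_{t-1})+\mathbf w_{t-1},\qquad \mathbf y_t=h(\mathbf x_t,\mathbf u_t)+\mathbf v_t. \tag{6}$$

States lie in $\mathbb R^{n_x}$, measurements in $\mathbb R^{n_y}$, and controls in a compact set $\mathcal U$. A known zonotope $\hat X_0$ contains $\mathbf x_0$. The function $f$ is known. The functions $g$ and $h$ are learned by (2) from $n^g$ and $n^h$ data points, with kernels $k^g,k^h$ and noise levels $\lambda_w,\lambda_v>0$.

We use the following part of [1, Assumptions 1–3].

**Assumption 1.** (i) $f$ is twice continuously differentiable and $L_f$-Lipschitz, and $\|f(\mathbf x,\mathbf u)-\mathbf x\|\le B^f$ on $\hat X_0\times\mathcal U$. (ii) For $\psi\in\{g,h\}$, the kernel $k^\psi$ is bounded and twice continuously differentiable, and $\psi$ has RKHS norm at most $B^\psi$.

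The next assumption says that the noises are independent Gaussians and that training inputs do not anticipate them.

**Assumption 2.** The scalar noises of the training data and the run form a sequence $\eta_1,\eta_2,\dots$, adapted to a filtration $(\mathcal F_s)_{s\ge0}$, with $\eta_s$ independent of $\mathcal F_{s-1}$. Their roles are fixed in advance:

(i) Each $\eta_s$ is either a *process noise*, with law $\mathcal N(0,\lambda_w^2)$, or a *measurement noise*, with law $\mathcal N(0,\lambda_v^2)$.

(ii) The coordinates of $\mathbf w_0,\dots,\mathbf w_{T-1}$ are distinct process noises, and the label noises of $g$ form a subsequence of the process noises. The same holds for $\mathbf v_1,\dots,\mathbf v_T$ and $h$, with measurement noises.

(iii) A label whose noise is $\eta_s$ has an $\mathcal F_{s-1}$-measurable input.

This covers fixed training inputs, randomly sampled inputs, and rollouts under feedback control.

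Given $\delta^w,\delta^v\in(0,1)$, the noise boxes of [1] are $W=[-r_w,r_w]^{n_x}$ and $V=[-r_v,r_v]^{n_y}$, where

$$r_w=\lambda_w\sqrt{2\ln(Tn_x/\delta^w)},\qquad r_v=\lambda_v\sqrt{2\ln(Tn_y/\delta^v)}.$$

Let $E^w$ be the event that some $\mathbf w_{t-1}\notin W$, and $E^v$ the event that some $\mathbf v_t\notin V$. Summing (5) over times and coordinates gives $\Pr[E^w]\le\delta^w$ and $\Pr[E^v]\le\delta^v$.

The filter also uses a box $\mathcal X$ that contains $\mathbf x_0,\dots,\mathbf x_T$ whenever every $\mathbf w_{t-1}$ lies in $W$. Any such box will do. To see that one exists, put $\kappa=\sup_z\sqrt{k^g(z,z)}$. The reproducing property gives $|g_j|\le B^g\kappa$, so along such a trajectory

$$\|\mathbf x_t-\mathbf x_0\|\le L_f\|\mathbf x_{t-1}-\mathbf x_0\|+B^f+\sqrt{n_x}\,(B^g\kappa+r_w). \tag{7}$$

Iterating $T$ times bounds the distance from $\hat X_0$.

## IV. Problem Definition

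**Definition 1** ($\delta$-consistency [1]). An estimator that outputs sets $\hat X_1,\dots,\hat X_T$ is *$\delta$-consistent* if, for every $\mathbf x_0\in\hat X_0$ and every control sequence in $\mathcal U$,

$$\Pr[\,\forall t=1,\dots,T:\ \mathbf x_t\in\hat X_t\,]\ge1-\delta.$$

The probability is over the training data and the noises of the run.

**Problem Statement.** Prove from first principles that GP-ZKF, with the scalings and noise boxes of [1], is $\delta$-consistent.

## V. Method

We restate the filter of [1, Sec. V], suppressing controls and data counts in the notation. Both learned models are handled by the same construction.

Let $\psi\in\{g,h\}$. Let $Z$ be a zonotope with center $\mathbf c$, and put $\epsilon=\max_{\mathbf x\in Z}\|\mathbf x-\mathbf c\|$. Write $\bar\mu^\psi$ for the first-order Taylor polynomial of $\mu^\psi$ at $\mathbf c$. The filter uses *linearization constants* $L^\psi_{\nabla\mu},L^\psi_\sigma\ge0$ such that, for all $j$ and all $\mathbf x\in Z\cap\mathcal X$,

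$$|\mu_j^\psi(\mathbf x)-\bar\mu_j^\psi(\mathbf x)|\le\tfrac12L^\psi_{\nabla\mu}\epsilon^2,\qquad \sigma_j^\psi(\mathbf x)\le\sigma_j^\psi(\mathbf c)+L^\psi_\sigma\epsilon^{1/2}. \tag{8}$$

Constants that satisfy [1, Eqs. 4 and 5] satisfy (8), and we also allow them to change from step to step. They always exist, since $\mu_j^\psi$ and $(\sigma_j^\psi)^2$ are twice continuously differentiable and $Z$ is compact and convex. Taylor's theorem gives the first inequality. The second follows from a Lipschitz bound for $(\sigma_j^\psi)^2$ on $Z$ and from $|\sigma-\sigma'|^2\le|\sigma^2-\sigma'^2|$ for $\sigma,\sigma'\ge0$.

Let $R^\psi(Z)$ be the zero-centered box whose $j$th radius is

$$\tfrac12L^\psi_{\nabla\mu}\epsilon^2+\beta^\psi\big(\sigma_j^\psi(\mathbf c)+L^\psi_\sigma\epsilon^{1/2}\big).$$

Whenever the conclusion of (4) holds for $\psi$, the triangle inequality and (8) give

$$\psi(\mathbf x)-\bar\mu^\psi(\mathbf x)\in R^\psi(Z)\quad\text{for all }\mathbf x\in Z\cap\mathcal X. \tag{9}$$

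### A. Phase 1: Prediction

With control $\mathbf u_{t-1}$, let $\bar f$ and $\bar\mu^g$ be the linearizations at the center of $\hat X_{t-1}$. Let $R^f$ be a zero-centered box that contains $f(\mathbf x)-\bar f(\mathbf x)$ for all $\mathbf x\in\hat X_{t-1}$. In [1] it is computed from the Lagrange remainder. The predicted zonotope is

$$\bar X_t=(\bar f+\bar\mu^g)(\hat X_{t-1})\oplus R^f\oplus R^g(\hat X_{t-1})\oplus W. \tag{10}$$

### B. Phase 2: Measurement

With control $\mathbf u_t$, let $\bar\mu^h(\mathbf x)=\mathbf H_t\mathbf x+\mathbf d_t$ be the linearization at the center of $\bar X_t$. The measurement polytope is $\{\mathbf x:\mathbf H_t\mathbf x\in S_t\}$, where

$$S_t=\{\mathbf y_t-\mathbf d_t\}\oplus R^h(\bar X_t)\oplus V. \tag{11}$$

### C. Phase 3: Correction

The filter applies the outer approximation (1) first to this polytope and then to $\mathcal X$:

$$Z_t=(\mathbf I-\boldsymbol\Lambda_t\mathbf H_t)\bar X_t\oplus\boldsymbol\Lambda_tS_t,\qquad \hat X_t=(\mathbf I-\boldsymbol\Lambda'_t)Z_t\oplus\boldsymbol\Lambda'_t\mathcal X. \tag{12}$$

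GP-ZKF chooses the gains $\boldsymbol\Lambda_t,\boldsymbol\Lambda'_t$ to make these zonotopes small. The proof works for any gains.

## VI. Theoretical Guarantees

**Theorem 1** (Li et al. [1, Thm. 1]). *Let Assumptions 1 and 2 hold. Let $\delta,\delta^g,\delta^h,\delta^w,\delta^v\in(0,1)$ satisfy*

$$(1-\delta^g-\delta^w)(1-\delta^h-\delta^v)\ge1-\delta,$$

*with both factors positive. Then GP-ZKF, with the scalings in (4) and linearization constants satisfying (8), is $\delta$-consistent. Moreover, a single event of probability at least $1-\delta$ serves for all data counts $n^g,n^h$ and all gains.*

*Proof.* **(i) The event.** For $\psi\in\{g,h\}$, let $M^\psi_m$ be the ratio (3), and let $m^\psi(s)$ be the number of labels of $\psi$ whose noise is among $\eta_1,\dots,\eta_s$. Set

$$a_s=\delta^gM^g_{m^g(s)}+\Pr[E^w\mid\mathcal F_s],\qquad b_s=\delta^hM^h_{m^h(s)}+\Pr[E^v\mid\mathcal F_s].$$

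Suppose that $\eta_s$ is the noise of the $m$th label of $\psi$. Then $z_1,\dots,z_m$ and $e_1,\dots,e_{m-1}$ are $\mathcal F_{s-1}$-measurable, and

$$\mathbb E[M^\psi_m\mid\mathcal F_{s-1}]=\frac{\int q_m(\ell_1,\dots,\ell_{m-1},\psi(z_m)+e)\,de}{p(e_1)\cdots p(e_{m-1})}=M^\psi_{m-1}. \tag{13}$$

The last equality holds because $\mathbf C_{m-1}$ is the leading block of $\mathbf C_m$, so $q_{m-1}$ is a marginal of $q_m$. Thus $a$ and $b$ are nonnegative martingales.

By independence, $\Pr[E^w\mid\mathcal F_s]$ is the indicator of $E^w$ averaged over the coordinates of $\mathbf w_0,\dots,\mathbf w_{T-1}$ that have not yet appeared. It starts at $\Pr[E^w]$, moves only when such a coordinate appears, and ends at the indicator. The same applies to $E^v$.

Hence $a$ moves only at process noises and $b$ only at measurement noises, with $a_0\le\delta^g+\delta^w$ and $b_0\le\delta^h+\delta^v$. By Lemma 2, with probability at least $1-\delta$, both stay below $1$ for all $s$. On this event, neither $E^w$ nor $E^v$ occurs, so every $\mathbf x_t$ lies in $\mathcal X$. Also $\delta^\psi M^\psi_m<1$ for all $m$, so (4) yields (9) for both models and all data counts.

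**(ii) Induction over time.** Work on this event, and suppose that $\mathbf x_{t-1}\in\hat X_{t-1}$, which is true for $t=1$. By (6), (9), and (10),

$$\mathbf x_t=(\bar f+\bar\mu^g)(\mathbf x_{t-1})+(f-\bar f)(\mathbf x_{t-1})+(g-\bar\mu^g)(\mathbf x_{t-1})+\mathbf w_{t-1}\in\bar X_t.$$

Now (9) applies to $h$ at $\mathbf x_t$. Since $R^h(\bar X_t)$ and $V$ are symmetric about zero,

$$\mathbf H_t\mathbf x_t=\mathbf y_t-\mathbf d_t-(h-\bar\mu^h)(\mathbf x_t)-\mathbf v_t\in S_t.$$

By (1), $\mathbf x_t\in Z_t$. By (1) again, with $\mathbf H=\mathbf I$ and $S=\mathcal X$, we get $\mathbf x_t\in\hat X_t$. ∎

## VII. Comparison with Earlier Proofs

The table shows what replaces each part of the original argument.

| Task | Li et al. [1] | This work |
|---|---|---|
| Learning error | Lemma 1, resting on the self-normalized inequality of [7] | One Cauchy–Schwarz inequality and (13) |
| Noise boxes | Lemma 2 | The same tail bound, (5) |
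| Bounded states | Lemma 3, using Lipschitz continuity of $g$ and [17, Lemma 44] | Boundedness of $g$, in (7) |
| All data counts, joint confidence | A maximal inequality inside Lemma 1, union bounds, and independence | One stopped martingale |
| The three phases | Lemmas 4 and 5, each probabilistic | One deterministic induction |

Substituting the proof of [11] for the first row would require a mixture martingale, a Gaussian integral, an operator-valued ellipsoid, a dual problem, and a cancellation of quadratic terms. Here, the three inner products in Lemma 1 and the marginalization (13) do that work. Unlike the prior and posterior densities in [12], they make sense directly in an infinite-dimensional RKHS. Those papers also cover sub-Gaussian noise and other regularizers, which Theorem 1 does not involve.

Three conditions that are implicit in [1] have been written out above.

**Remark 1** (Causality). Assumption 2(iii) belongs to the sequential sampling model of the bound that [1] quotes from [6]. Li et al. justify the product of the two confidence levels by the independence of $\mathbf w$ and $\mathbf v$. In a rollout, however, the training inputs of $h$ depend on the process noise, so independence of the two events does not follow. Lemma 2 does not need it.

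**Remark 2** (Linearization). The constants must be valid at the center actually used, as [1, Eqs. 4 and 5] assert. The lemmas of [1] treat zonotopes contained in $\mathcal X$, and for these a curvature bound over $\mathcal X$ gives the first inequality in (8). The update (12) need not preserve this containment, and our induction does not use it. If a center leaves $\mathcal X$, the curvature bound should be taken over the zonotope. When the kernel has bounded second derivatives, one bound for each trained model serves everywhere.

**Remark 3** (Budgets). Both factors in Theorem 1 are used as probabilities in [1], and their positivity cannot be dropped. Take $T=n_x=n_y=1$, zero functions and kernels, $\hat X_0=\{0\}$, and $\mathcal X=W$. With zero remainder boxes, the filter returns $\hat X_1=W$. As all four budgets tend to $1$, the product of the two negative factors tends to $1$, while $\Pr[\mathbf x_1\in W]$ tends to $0$.

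## VIII. Conclusion and Future Work

Under the conditions of Theorem 1, the consistency of GP-ZKF follows from a projection, a stopped martingale, and the identity behind (1). The event in the proof does not refer to the filter, so it can be reused for other set representations. The argument says nothing about the size of the estimates, and bounding that size under an observability condition is a natural next step.

## Appendix

For completeness, we recall why GP-ZKF reduces to GP-EKF [18] under the relaxations of [1, Thm. 2]. This is the argument of Combastel [19], and Theorem 1 does not use it.

Set $\beta^g=\beta^h=1$, and omit $W$, $V$, $R^f$, the linearization constants, and the intersection with $\mathcal X$. Call $\mathbf G\mathbf G^T$ the covariation of a zonotope, and choose $\boldsymbol\Lambda_t$ to minimize its trace for $Z_t$.

Suppose that $\hat X_{t-1}$ has center $\mathbf c$ and covariation $\boldsymbol\Sigma$, and let $\mathbf F$ be the Jacobian of $f+\mu^g$ at $\mathbf c$. By (10), $\bar X_t$ has center $\bar{\mathbf c}=(f+\mu^g)(\mathbf c)$ and covariation $\bar{\boldsymbol\Sigma}=\mathbf F\boldsymbol\Sigma\mathbf F^T+\operatorname{diag}(\sigma^g(\mathbf c))^2$.

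Put $\mathbf N=\mathbf H_t\bar{\boldsymbol\Sigma}\mathbf H_t^T+\operatorname{diag}(\sigma^h(\bar{\mathbf c}))^2$, which is invertible whenever GP-EKF is defined, and $\mathbf K=\bar{\boldsymbol\Sigma}\mathbf H_t^T\mathbf N^{-1}$. By (12), $Z_t$ has center $\bar{\mathbf c}+\boldsymbol\Lambda_t(\mathbf y_t-\mu^h(\bar{\mathbf c}))$. Completing the square shows that its covariation is

$$(\mathbf I-\mathbf K\mathbf H_t)\bar{\boldsymbol\Sigma}+(\boldsymbol\Lambda_t-\mathbf K)\mathbf N(\boldsymbol\Lambda_t-\mathbf K)^T.$$

The trace is smallest exactly at $\boldsymbol\Lambda_t=\mathbf K$. These are the GP-EKF updates, so the two filters agree at every step if they agree initially.

## References

[1] S. Li, T. Stouraitis, M. Gienger, S. Vijayakumar, and J. A. Shah, "Set-based state estimation with probabilistic consistency guarantee under epistemic uncertainty," *IEEE Robot. Autom. Lett.*, 2022. arXiv:2110.09584.

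[2] T. Alamo, J. M. Bravo, and E. F. Camacho, "Guaranteed state estimation by zonotopes," *Automatica*, vol. 41, pp. 1035–1043, 2005.

[3] V. T. H. Le, C. Stoica, T. Alamo, E. F. Camacho, and D. Dumur, "Zonotope-based set-membership estimation for multi-output uncertain systems," in *IEEE Int. Symp. Intelligent Control*, 2013.

[4] T. Koller, F. Berkenkamp, M. Turchetta, J. Boedecker, and A. Krause, "Learning-based model predictive control for safe exploration and reinforcement learning," arXiv:1906.12189, 2019.

[5] G. Pantazis and M. S. Chong, "Set-based state estimation for unknown dynamical systems from noisy output data with probabilistic guarantees," arXiv:2611.19716, 2026.

[6] I. Bogunovic, A. Krause, and J. Scarlett, "Corruption-tolerant Gaussian process bandit optimization," in *AISTATS*, 2020.

[7] Y. Abbasi-Yadkori, "Online learning for linearly parametrized control problems," Ph.D. dissertation, University of Alberta, 2012.

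[8] J. Whitehouse, Z. S. Wu, and A. Ramdas, "On the sublinear regret of GP-UCB," arXiv:2307.07539, 2023.

[9] D. Maran and C. Szepesvári, "Sharper guarantees for misspecified kernelized bandit optimization," arXiv:2605.05967, 2026, Lemma C.2.

[10] W. Neiswanger and A. Ramdas, "Uncertainty quantification using martingales for misspecified Gaussian processes," arXiv:2006.07368, 2020.

[11] H. Flynn and D. Reeb, "Tighter confidence bounds for sequential kernel regression," in *AISTATS*, 2025. arXiv:2403.12732.

[12] J. Kirschner, A. Krause, M. Meziu, and M. Mutný, "Confidence estimation via sequential likelihood mixing," arXiv:2502.14689, 2025.

[13] M. Golomb and H. F. Weinberger, "Optimal approximation and error bounds," in *On Numerical Approximation*. University of Wisconsin Press, 1959.

[14] A. Lahr et al., "Optimal kernel regression bounds under energy-bounded noise," arXiv:2505.22235, 2025.

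[15] J. Ville, *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[16] "E-processes in a common filtration: a dependence structure for merging p-values," arXiv:2612.26661, 2026.

[17] F. Berkenkamp, "Safe exploration in reinforcement learning: Theory and applications in robotics," Ph.D. dissertation, ETH Zurich, 2019.

[18] J. Ko and D. Fox, "GP-BayesFilters: Bayesian filtering using Gaussian process prediction and observation models," *Autonomous Robots*, vol. 27, 2009.

[19] C. Combastel, "Zonotopes and Kalman observers: Gain optimality under distinct uncertainty paradigms and robust convergence," *Automatica*, vol. 55, 2015.
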